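# The Price of Positive Weights in Nested Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far nested Monte Carlo inference for nested probabilistic programs can be improved. With budget $T$ and nesting depth $D$, its mean squared error is of order $T^{-2/(D+2)}$. For queries whose importance weights have bounded variance on average over their inputs, we show that this rate is minimax optimal among all black-box inference engines that return samples with nonnegative weights. Allowing negative weights saves exactly one level of nesting, up to logarithms when $D=1$. For a single level, we find the exact asymptotic cost of reaching a given bias and variance with nonnegative weights. If the variance bound instead holds at every input, the optimal rate for a single level becomes $(\log T)^2/T$, still short of the ordinary Monte Carlo rate.

## 1 INTRODUCTION

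A probabilistic programming query may sample from the conditional distribution of another query. Such ***nested inference*** is used to model agents who reason about one another, and with one level of nesting it covers cut distributions (Plummer, 2015). Rainforth (2018) showed that it can be carried out consistently by ***nested Monte Carlo*** (NMC), and introduced an online version (ONMC) that never revisits a sample. With budget $T$ and depth $D$, both have mean squared error (MSE) of order $T^{-2/(D+2)}$. He also raised the possibility of a general system that converges at the ordinary Monte Carlo rate.

Later work suggests that there is much room for improvement. Unbiased estimators restore the rate $1/T$ for cut distributions (Jacob et al., 2020; Deligiannidis et al., 2024). Multilevel Monte Carlo (Giles, 2008) does so at any fixed depth under derivative and moment conditions (Syed and Wang, 2023). However, these methods subtract one estimate from another, and so produce *signed* measures. An inference engine is normally expected to return a probability distribution, which the user can resample, pass to another program, or integrate against a function chosen later. We ask what this requirement costs.

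Two existing kinds of lower bound are related. Jacob and Thiery (2015) showed that the reciprocal of a normalizing constant has no general nonnegative estimator that is *exactly* unbiased. This gives no rate once a small bias is allowed. Block and Polyanskiy (2023) and Shin et al. (2026) bounded the number of proposals needed to select *one unweighted* sample from a single target. Their bounds do not apply to an engine that reweights its samples and shares a budget between calls. Indeed, Section 6 gives an engine that beats the rate those bounds would suggest.

We prove lower bounds for all adaptive black-box engines, together with matching upper bounds. When weight variances are bounded on average, no engine with nonnegative weights improves on the NMC rate at any depth, whereas signed engines attain $T^{-2/(D+1)}$, up to logarithms at depth one. At depth one we also identify the optimal constant, and the optimal rate when the variance is bounded at every input. The lower bounds for nonnegative weights all follow from one lemma, which combines the contamination coupling of Jacob and Thiery with an inequality linking output mass, computation and variance. To our knowledge, these are the first results separating the optimal rates of positive and signed nested inference.

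## 2 BACKGROUND

### 2.1 NESTED INFERENCE

A program of depth $D\ge1$ has traces $x=(x_0,\dots,x_D)$. Query $k$ receives the input $x_{<k}$ and draws $x_k$ from a proposal $q_k$. It obtains the remaining variables, if any, from query $k+1$, and then applies a weight $w_k(x)>0$. Its conditional distribution is

$$
p_k(dx_{k:D}\mid x_{<k})=\omega_k(x)\,q_k(dx_k\mid x_{<k})\,p_{k+1}(dx_{k+1:D}\mid x_{\le k}),
$$

where $\omega_k=w_k/Z_k$ and $Z_k(x_{<k})$ is a finite, unknown normalizing constant. The target is $p=p_0$, and $q$ denotes the joint proposal.

We take $w_0=1$ throughout, as in the running example and the poker model of Rainforth (2018). Our lower bounds therefore need no conditioning in the outermost query.

The NMC engine answers a call to query $k\ge1$ by recursively generating $N_k$ independent candidates and returning one with probability proportional to $w_k$. Its output is the empirical measure of $N_0$ independent runs. ONMC instead uses inner budgets of order $\sqrt n$ in the $n$-th run.

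### 2.2 INFERENCE ENGINES

An ***engine*** is a randomized algorithm that knows the proposals and the class of programs under consideration. It may evaluate $(w_1(x),\dots,w_D(x))$ at any adaptively chosen traces, at unit cost each. It returns a finite weighted sum of point masses $\hat p$, whose atoms need not have been evaluated.

We call the engine ***positive*** if $\hat p$ is always a probability measure, and ***signed*** if there is no such restriction. Positive engines include the usual forms of importance sampling, sequential Monte Carlo and MCMC, with or without memoization and learned proposals.

A *test function* is a measurable $g$ with values in $[0,1]$. It is fixed before the run but is not given to the engine. On a class $\mathcal C$ of programs, the *cost*, *bias*, *variance* and *MSE* of an engine are the suprema, over programs and test functions, of

$$
\mathbb E[\text{number of evaluations}],\qquad |\mathbb E\hat p(g)-p(g)|,\qquad \operatorname{Var}\hat p(g),\qquad \mathbb E(\hat p(g)-p(g))^2 .
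$$

We write $R^+(\mathcal C,T)$ and $R^\pm(\mathcal C,T)$ for the infimum of the MSE over positive and signed engines of cost at most $T$. Unspecified constants, including those in $\asymp$, may depend on the parameters of the class.

## 3 OPTIMALITY OF NESTED MONTE CARLO

### 3.1 MOTIVATING EXAMPLE

Suppose that the outer query deals a situation and the inner query models an opponent interpreting some evidence. In most situations the evidence is uninformative, so $w_1=1$. In a fraction $\epsilon$ of them there is a rare explanation, or *needle*, with prior probability $\epsilon$ and likelihood $1/\epsilon$. Where it exists, the needle takes about half of the posterior mass. Averaged over situations, the weight variance stays bounded as $\epsilon\to0$.

An engine that spends far fewer than $1/\epsilon$ evaluations per situation misses most needles. It then puts too much mass on the ordinary explanations in those situations, giving a bias of order $\epsilon$. A signed engine can cancel this excess with negative weights in the few situations where it does find a needle. A positive engine can at most reduce those weights to zero.

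Informally, a positive engine must therefore spend $1/\epsilon$ evaluations on most situations it reports. It must also report $1/\epsilon^2$ situations to control its variance, for a total cost of $\epsilon^{-3}$. This is the cost of NMC.

### 3.2 FORMALIZATION

Let $P_k$ be the operator that reruns query $k$ exactly on the same input:

$$
P_kh(x)=\int h(x_{<k},x'_{k:D})\,p_k(dx'_{k:D}\mid x_{<k}).
$$

For $\kappa\ge2$, let $\mathcal B_D(\kappa)$ be the class of depth-$D$ programs such that, for each $k\ge1$,

$$
\omega_k\ge1/\kappa,\qquad p(P_{j_1}\cdots P_{j_l}\omega_k)\le\kappa\quad\text{for all } l\ge0,\ 1\le j_1<\dots<j_l\le k. \tag{1}
$$

Here $P_k\omega_k-1$ is the relative variance of the weights of query $k$ when its nested calls are answered exactly. The second condition thus bounds this variance on average over inputs. At depth one it involves only $p(\omega_1)$ and $p(P_1\omega_1)$, the two integrals in the bias constant for the partition function in Rainforth (2018, proof of Theorem 1).

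The first condition keeps estimates of $Z_k$ away from zero. It plays the role of the derivative bounds in the general NMC analysis of Rainforth et al. (2018).

### 3.3 CONVERGENCE RATES

Our first result shows that the product form of the NMC cost, $N_0N_1\cdots N_D$, cannot be avoided. All proofs are in Appendix A.

**Theorem 1.** *For every $D\ge1$ and $\kappa\ge2$ there are $b_0,c,C>0$ such that the following hold on $\mathcal B_D(\kappa)$.*

*(a) A positive engine with bias at most $b\le b_0$ and variance at most $V$ has cost at least $c/(Vb^D)$.*

*(b) NMC has bias at most $C\sum_{k=1}^D1/N_k$ and variance at most $1/(4N_0)$.*

*Consequently,*

$$
R^+(\mathcal B_D(\kappa),T)\asymp T^{-2/(D+2)},
$$

*and both NMC and ONMC attain this rate.*

The hard programs in the proof depend on $T$. The obstruction also persists for one fixed program.

**Corollary 1.** *Let $0<\epsilon_T=o(T^{-2/(D+2)})$, and for each integer $T$ take a positive engine of cost at most $T$ on $\mathcal B_D(\kappa)$. There are a single program in this class and a single test function for which the MSE of the $T$-th engine exceeds $\epsilon_T$ for infinitely many $T$.*

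## 4 SIGNED WEIGHTS

To isolate the effect of positivity, we solve the same problem without it.

**Theorem 2.** *For $D\ge2$ and $\kappa\ge2$,*

$$
R^\pm(\mathcal B_D(\kappa),T)\asymp T^{-2/(D+1)}.
$$

*For $D=1$ and large $T$, this risk lies between $c/T$ and $C(\log T)^2/T$. The lower bounds hold even if the engine is given $g$.*

Negative weights are thus worth one level of nesting. The remaining dependence on $D$ does not conflict with Syed and Wang (2023). In our hard programs, the weights at different depths are large on the same traces, so for $D\ge2$ their product has no uniformly bounded variance.

## 5 THE OPTIMAL CONSTANT

At depth one we can drop the lower bound on the weights and find the exact cost. For $v>0$, let $\mathcal A(v)$ be the class of depth-one programs with

$$
\chi^2(p\,\|\,q)=\mathbb E_q(\omega_1-1)^2\le v.
$$

Let $\mathcal K$ be the set of probability measures $\mu$ on $[0,\infty)$ with $\int\sqrt u\,\mu(du)\le1$, and define

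$$
F_t(\mu)=t\int e^{-tu}\mu(du),\qquad \theta=\inf_{\mu\in\mathcal K}\ \sup_{t>0}F_t(\mu).
$$

**Theorem 3.** *Let $T^+(b,V)$ be the infimum of the costs of positive engines with bias at most $b$ and variance at most $V$ on $\mathcal A(v)$. As $b,V\to0$, at any relative speed,*

$$
T^+(b,V)=(1+o(1))\,\frac{\theta v}{4bV}.
$$

*Moreover, $49/135<\theta<1/e$, so that $0.362<\theta<0.368$.*

The engine in the proof replaces resampling by the *uniform race* of Shin et al. (2026), whose scores are those of priority sampling (Duffield et al., 2007). The measure $\mu$ describes how its output mass is divided among different inner budgets. Using one budget for all calls gives the constant $1/e$, which is nearly but not exactly optimal.

For comparison, the proof also shows that NMC has bias at most $(v+1)/N_1$ on $\mathcal A(v)$. It therefore satisfies $4bVT\le v+1$. Averaging this bound over the ONMC schedule doubles it, while the cost falls by a factor of $2/3$. Hence, at matched worst-case bias and variance, no positive engine is asymptotically cheaper than NMC by more than a factor of $2.76(1+1/v)$. For ONMC the factor is $3.68(1+1/v)$.

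## 6 UNIFORMLY BOUNDED VARIANCE

The example in Section 3.1 uses rare inputs at which the weight variance is large. Let $\mathcal U(v)\subset\mathcal A(v)$ exclude these by requiring $\mathbb E_q[(\omega_1-1)^2\mid x_0]\le v$ for every $x_0$.

**Theorem 4.** *For every $v>0$,*

$$
R^+(\mathcal U(v),T)\asymp\frac{(\log T)^2}{T}.
$$

Under this stronger assumption, positive engines can improve greatly on $T^{-2/3}$. They still cannot reach the ordinary Monte Carlo rate, because they must guard against needles at logarithmically many scales at once. The hypothetical system discussed by Rainforth (2018, Appendix D) would thus need more than black-box access and a variance bound to guarantee that rate.

## 7 CONCLUSIONS

For engines that return a probability distribution, NMC and ONMC are rate-optimal at every depth under the averaged variance conditions (1). At depth one, their cost is within an explicit constant factor of the best possible. A faster worst-case rate requires negative weights, stronger assumptions on the program or test functions, or more than black-box access. We have not found a closed form for $\theta$, and our bounds for signed engines at depth one differ by a logarithmic factor.

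## A PROOFS

### A.1 NEEDLE PROGRAMS

Let every proposal be uniform on $[0,1)$. Fix finitely many *types* $j\ge1$, each with a frequency $f_j>0$, rational odds $\tau_j>0$ and a height $A_j\ge1$. Assume that $f_0=1-\sum_jf_j>0$.

Divide the range of $x_0$ into $M$ equal *sites* and the range of $x_D$ into $K$ equal *cells*, where each $K\tau_j/(1+\tau_j)$ is an integer. Independently, make each site *plain* with probability $f_0$, or of type $j$ with probability $f_j$. At a site of type $j$, the *needle* is a uniformly random set of $K\tau_j/(1+\tau_j)$ cells. Set $w_1=\dots=w_D=A_j$ on such a needle, and set all weights to $1$ elsewhere.

At a site of type $j$, the odds of the needle under $p_k$ are $A_j^{D+1-k}\tau_j$ for $k\ge1$. The target gives each site mass $1/M$, and gives the complement of its needle conditional probability

$$
s_j=1/(1+A_j^D\tau_j).
$$

**Lemma 1.** *Suppose that this random program lies in $\mathcal C$ with probability tending to one as $M\to\infty$, uniformly in $K$. Suppose that a positive engine has cost, bias and variance at most $T,b,V$ on $\mathcal C$, and that $\lambda=f_0-3b>0$. Then there is a probability measure $\mu$ on $\{0,1,2,\dots\}$ such that*

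$$
\int\sqrt n\,\mu(dn)\le\frac{2\sqrt{VT}}{\lambda}, \tag{2}
$$

*and, for every set $J$ of types,*

$$
\sum_{j\in J}f_j\int e^{-\tau_j(n+1)}\mu(dn)\le\frac{f_0}{\lambda}\Big(b+\sum_{j\in J}f_js_j\Big). \tag{3}
$$

*Proof.* Stop the engine and return a fixed point mass if it attempts more than $T'$ evaluations. On $\mathcal C$ this happens with probability at most $T/T'$, so the bias and variance bounds become $b+o(1)$ and $V+o(1)$. Here and below, $o(1)$ refers to $T',M\to\infty$.

As $K\to\infty$, the probability that a type-$j$ needle misses $n$ given cells tends to $(1+\tau_j)^{-n}$. Given $T'$, choose $K$ so that this probability is at least $e^{-\tau_jn}$ for all $j$ and all $n\le T'+1$.

Let $W_y$ be the output mass and $N_y$ the number of evaluations at site $y$. Let $H_j$ be the union of the type-$j$ sites with their needles removed.

Fix the engine's random seed and the contents of all sites except $y$. Consider the run in which $y$ is plain, and an atom of its output at $y$. Now give $y$ type $j$. If the needle misses the cells evaluated at $y$ and the cell of this atom, then the run is unchanged and the atom lies in $H_j$. By positivity, all other outcomes contribute nonnegative mass. Therefore

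$$
\mathbb E[\hat p(H_j\cap y)\mid y\text{ has type }j]\ge\mathbb E[W_ye^{-\tau_j(N_y+1)}\mid y\text{ is plain}].
$$

Multiply by $f_j$ and sum over $y$ and $j\in J$. Since $\mathbb Ep(H_j)=f_js_j$, the bias bound for the indicator of $\bigcup_{j\in J}H_j$ gives

$$
\sum_{j\in J}\frac{f_j}{f_0}\,\mathbb E\sum_{y\text{ plain}}W_ye^{-\tau_j(N_y+1)}\le b+\sum_{j\in J}f_js_j+o(1). \tag{4}
$$

Next fix a program in $\mathcal C$, and let $\bar W_y$ be the mean of $W_y$ over the seed. For signs $\sigma_y\in\{-1,1\}$, the test function equal to $(1+\sigma_y)/2$ at site $y$ has estimate $\frac12+\frac12\sum_y\sigma_yW_y$. Averaging its variance over independent uniform signs gives

$$
\sum_y\operatorname{Var}W_y\le4V+o(1).
$$

Call $y$ *heavy* if $\bar W_y>2/M$. The bias bound gives

$$
\sum_{y\text{ heavy}}\bar W_y\le2\sum_{y\text{ heavy}}(\bar W_y-1/M)\le2b+o(1).
$$

Let $\mathcal G$ be the set of plain sites that are not heavy. Using the bias bound once more, $\sum_{\mathcal G}\bar W_y$ is at least the fraction of plain sites minus $3b+o(1)$. Also $\sum_{\mathcal G}\mathbb EW_y^2\le4V+4/M+o(1)$.

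Put $\mathcal G=\emptyset$ for programs outside $\mathcal C$. Averaging over both the program and the seed, define

$$
\nu=\mathbb E\sum_{y\in\mathcal G}W_y\,\delta_{N_y}.
$$

Its total mass is at least $\lambda-o(1)$. By Cauchy–Schwarz,

$$
\int\sqrt n\,\nu(dn)\le\Big(\mathbb E\sum_{\mathcal G}W_y^2\Big)^{1/2}\Big(\mathbb E\sum_{\mathcal G}N_y\Big)^{1/2}\le2\sqrt{VT}+o(1).
$$

Together with (4), this shows that the normalization of $\nu$ satisfies (2) and (3) up to $o(1)$. These probability measures are tight, and any weak limit point satisfies (2) and (3). ∎

### A.2 PROOF OF THEOREM 1

**(a)** Use one type, with $A=\lfloor1/(32b)\rfloor$, $\tau=A^{-D}$ and $f_1=1/(2A)\ge16b$. Then $s_1=1/2$.

At a site with a needle, the needle has odds $A^{-k}$ under $q_k\otimes p_{k+1}$. Hence $1\le Z_k\le2$ and $1/2\le\omega_k\le A$ there, while $\omega_k=1$ at plain sites. The operators $P_1,\dots,P_D$ leave $x_0$ unchanged. The program therefore lies in $\mathcal B_D(2)$ whenever at most a fraction $1/A=2f_1$ of the sites have needles. This has probability tending to one, so Lemma 1 applies.

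As $b\to0$, both $f_0$ and $\lambda$ tend to one. For small $b$, (3) gives

$$
\int e^{-\tau(n+1)}\mu(dn)\le\frac{f_0}{\lambda}\Big(\frac1{16}+\frac12\Big)\le\frac23.
$$

Using $1-e^{-z}\le\sqrt z$ and (2), we obtain

$$
\frac13\le A^{-D/2}\big(1+2\sqrt{VT}/\lambda\big).
$$

Thus $VT\ge cb^{-D}$ for small $b$.

**(b)** The variance bound holds because the $N_0$ runs are independent and $g\in[0,1]$.

For the bias, let $h_k$ be the density, with respect to $p_k$, of the sample that NMC returns for query $k$. Set $h_{D+1}=1$ and $e_k=|h_k-1|$. Fix an input and write $N=N_k$. The candidates $X^1,\dots,X^N$ are independent, with density $h_{k+1}$ with respect to $q_k\otimes p_{k+1}$. By symmetry,

$$
h_k(x)=h_{k+1}(x)\,\mathbb E[1/S_x],\qquad S_x=\frac1N\Big(\omega_k(x)+\sum_{i=2}^N\omega_k(X^i)\Big). \tag{5}
$$

Let $S=N^{-1}\sum_{i=1}^N\omega_k(X^i)$ and $m=\mathbb ES=P_kh_{k+1}$. Each of $S_x,S,m$ is at least $1/\kappa$, so every $h_k$ is at most $\kappa^D$. Consequently $m_2=\mathbb E\,\omega_k(X^1)^2$ satisfies $m_2\le\kappa^DP_k\omega_k$ and $m\le\kappa m_2$. Now

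$$
\Big|\mathbb E\frac1{S_x}-\mathbb E\frac1S\Big|\le\frac{\kappa^2(\omega_k(x)+m)}N,\qquad
\Big|\mathbb E\frac1S-\frac1m\Big|=\mathbb E\frac{(S-m)^2}{m^2S}\le\frac{\kappa^3m_2}N,
$$

and $|1/m-1|\le\kappa P_ke_{k+1}$. Substituting in (5) gives

$$
e_k\le C(I+P_k)(e_{k+1}+\omega_k/N_k). \tag{6}
$$

Iterating, $e_1\le\sum_kC^k(I+P_1)\cdots(I+P_k)\omega_k/N_k$. By (1), the bias is at most $p(e_1)\le\kappa\sum_k(2C)^k/N_k$.

**The rate.** An MSE of at most $\epsilon^2$ implies bias at most $\epsilon$ and variance at most $\epsilon^2$, so (a) gives $T\ge c\epsilon^{-(D+2)}$ for small $\epsilon$.

Conversely, take inner budgets $\lceil\sqrt{N_0}\rceil$ for NMC, or $\lceil\sqrt n\rceil$ in run $n$ for ONMC. In both cases, applying (b) to each run gives MSE $O(1/N_0)$ at cost $O(N_0^{1+D/2})$. ∎

### A.3 PROOF OF COROLLARY 1

Divide the range of $x_0$ into blocks $I_i=[1-2^{1-i},1-2^{-i})$, $i\ge1$. Placing on each block a rescaled member of $\mathcal B_D(\kappa)$ with uniform proposals gives another member, because the moments in (1) are averages over $x_0$. Start with all weights equal to $1$ and $g=0$. We modify one block at a time.

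Take a block $I_i$ beyond those already modified. Inserting a program there, running the $T$-th engine, and conditioning its output on the block defines a positive engine of cost at most $T$. (Return a fixed point mass if the block receives no mass.) Its error on $g'$ is at most $2^i$ times the sum of the absolute errors of the original engine on $g'1_{I_i}$ and $1_{I_i}$.

The lower bound of Theorem 1 used only uniform proposals. It therefore provides an inserted program, and a test function $g_i$ supported on the block, with MSE at least $c4^{-i}T^{-2/(D+2)}$. One of $g$ and $g+g_i$ has at least a quarter of this MSE. Keep that one, having chosen $T$ larger than all earlier budgets and so large that the MSE exceeds $2\epsilon_T$.

Almost surely, the evaluations and atoms of this run lie in finitely many blocks. If all later modifications are confined to sufficiently distant blocks, they therefore change this MSE by less than $\epsilon_T$ in total. Continuing indefinitely gives the required program and test function. ∎

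### A.4 PROOF OF THEOREM 2

**Lower bound.** Let $g=1\{x_D<1/2\}$, and let $A\ge3$ be the least integer with $A^{D+1}\ge2T$. Use $A$ sites and $2A^D$ cells. The program with all weights equal to $1$ has $p(g)=1/2$.

Form $A^{D+1}$ alternatives by placing a needle of height $A$ at one site, in one cell of the lower half. Its odds $\tau$ lie in $[A^{-D}/2,A^{-D}]$. As in A.2, each alternative belongs to $\mathcal B_D(2)$. At the chosen site, the needle has target probability at least $1/3$, so $g$ has conditional mean at least $\frac13+\frac23\cdot\frac25=\frac35$. Thus $p(g)\ge\frac12+\frac1{10A}$.

The needles are disjoint. One of them is therefore evaluated with probability at most $1/2$ when the engine runs on the program without needles. With a common seed, the outputs for these two programs agree with probability at least $1/2$. Their MSEs sum to at least $\frac14(10A)^{-2}$, which is of order $T^{-2/(D+1)}$.

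**Upper bound.** We couple an NMC sample $X$ with inner budgets $2N$ to a sample $X'$ with inner budgets $N$. The coupling is a version of the antithetic construction (Giles, 2015) that averages over all half-samples.

At query $k$, recursively generate $2N$ independent candidate pairs $(X^i,X'^i)$, the two members of each pair sharing $x_k$. Let $\pi_i\propto w_k(X^i)$. Let $\pi_i'$ be the probability of selecting $i$ by first choosing a uniform $N$-subset of the indices and then sampling within it in proportion to $w_k(X'^i)$. Select the two output indices by a maximal coupling of $\pi$ and $\pi'$. Both marginals are correct, and the whole construction uses $(2N)^D$ evaluations. Computing $\pi'$ needs further arithmetic but no further evaluations.

Let $h_k,h_k'$ be the two marginal densities with respect to $p_k$. Let $a_k$ be the density of the law of $X$ restricted to the event $X=X'$, with $a_{D+1}=1$. Put

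$$
d_k=|h_k-1|+|h_k'-1|+(1-a_k)_+.
$$

Suppose that $X^1=X'^1=x$. The random subset contains $1$ with probability $1/2$, and given this it contains each other index with probability at most $1/2$. Jensen's inequality then gives

$$
2N\min(\pi_1,\pi_1')\ge\frac{\omega_k(x)}{\omega_k(x)/N+\frac1{2N}\sum_{i\ge2}\max(\omega_k(X^i),\omega_k(X'^i))}.
$$

Each maximum has expectation at most $P_k(h_{k+1}+h'_{k+1}-a_{k+1})\le1+P_kd_{k+1}$. Applying Jensen's inequality again,

$$
a_k\ge\frac{a_{k+1}}{1+\omega_k/N+P_kd_{k+1}},\qquad\text{so}\qquad
(1-a_k)_+\le d_{k+1}+\frac{\omega_k}N+P_kd_{k+1}.
$$

Thus $d_k$ also satisfies a recursion of the form (6), and $\mathbb P(X\ne X')\le p(d_1)\le C/N$.

Now form a multilevel estimator. Level $0$ is $\delta_X$ with inner budgets $1$. Level $\ell=1,\dots,L$ is $\delta_X-\delta_{X'}$ with $2N=2^\ell$. Level $\ell$ has variance at most $C2^{-\ell}$ and cost $2^{\ell D}$. With $\Sigma=\sum_{\ell=0}^L2^{\ell(D-1)/2}$, average $\lceil4^L\Sigma\,2^{-\ell(D+1)/2}\rceil$ independent copies of level $\ell$, and sum over levels.

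The variance is $O(4^{-L})$, and by Theorem 1(b) so is the squared bias. The cost is at most $4^L\Sigma^2+2^{LD+1}$. This is $O(2^{L(D+1)})$ for $D\ge2$ and $O(L^24^L)$ for $D=1$. ∎

### A.5 PROOF OF THEOREM 3

**Bounds on $\theta$.** Let $c_*^2=\max_{z>0}(1-e^{-z})^2/z$. The maximizer solves $e^z=1+2z$, and it exceeds $5/4$ because $e^{5/4}<7/2$. Hence $c_*^2=4z/(1+2z)^2<20/49$. For $\mu\in\mathcal K$ we have $F_t(\mu)\ge t(1-c_*\sqrt t)$. Taking $\sqrt t=2/(3c_*)$ gives $\theta\ge4/(27c_*^2)>49/135$.

By rescaling, $\theta\le(\int\sqrt u\,d\mu)^2\sup_tF_t(\mu)$ whenever the integral is positive and finite. Take $\mu=(1-\epsilon)\delta_1+\epsilon\delta_{1/100}$. As $\epsilon\to0$, the maximizing $t$ tends to $1$, so this bound equals

$$
e^{-1}\big[1+(e^{0.99}-2.8)\epsilon+o(\epsilon)\big].
$$

Thus $\theta<1/e$.

**Lower bound.** Fix $0<\theta_1<\theta$ and $0<v_1<v$. The set $\mathcal K$ is convex and weakly compact, and each $F_t$ is continuous and affine. Finitely many of the open sets $\{F_t>\theta_1\}$, with $t$ rational, cover $\mathcal K$. The finite-dimensional minimax theorem then gives rational $t_j>0$, and $\alpha_j>0$ summing to one, with

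$$
\sum_j\alpha_jF_{t_j}(\mu)\ge\theta_1\qquad\text{for all }\mu\in\mathcal K. \tag{7}
$$

Fix $0<\gamma<\gamma_1<\theta_1v_1$, and suppose that there are engines with $4bVT\le\gamma$ for arbitrarily small $b$. Put

$$
\bar N=\lceil\gamma_1/b\rceil,\qquad\tau_j=t_j/\bar N,\qquad f_j=v_1\alpha_j\tau_j,\qquad A_j=1/(b\tau_j).
$$

Then $s_j\le b$, and $f_0,\lambda\to1$ as $b\to0$.

If a needle has proposal probability $\eta$ and target probability $a\ge\eta$, the variance of $\omega_1$ at its site is $(a-\eta)^2/(\eta(1-\eta))\le(1-\eta)/\eta$. At a site of type $j$, this bound is $1/\tau_j$. Since $\sum_jf_j/\tau_j=v_1<v$, Lemma 1 applies with $\mathcal C=\mathcal A(v)$.

For small $b$, (2) shows that the law of $n/\bar N$ under $\mu$ lies in $\mathcal K$. Take $J$ in (3) to contain all types. By (7), the left side is at least $(1-o(1))v_1\theta_1/\bar N$, while the right side is $(1+o(1))b$. This contradicts $\gamma_1<\theta_1v_1$. Since $\gamma$ can be arbitrarily close to $\theta v$, the lower bound follows.

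**Upper bound.** Given $x_0$, the uniform race draws $N\ge2$ proposals and returns the one maximizing $w_1/U$, with an independent uniform $U$ for each. Shin et al. (2026) bound its total variation error by $2\mathbb E\omega_1^2/(eN)$. We need a sharper, pointwise bound.

A normalized score $\omega_1/U$ exceeds $s$ with probability $\mathbb E\min(1,\omega_1/s)\le1/s$. At a point where $\omega_1=\omega$, the output density with respect to $q$ is therefore at least

$$
N\int_0^1(1-u/\omega)_+^{N-1}du=\omega-\omega(1-1/\omega)_+^N\ge\omega-\frac{(\omega-1)^2}{\omega}e^{-(N-2)/\omega}. \tag{8}
$$

Take a nearly optimal member of $\mathcal K$, condition it on a long interval $[0,u_{\max}]$, and round up to a fine positive grid. For any $\zeta>0$ this gives a finitely supported $\mu=\sum_i\mu_i\delta_{u_i}$ with

$$
u_i>0,\qquad \sigma=\sum_i\mu_i\sqrt{u_i}\le1+\zeta,\qquad \sup_tF_t(\mu)\le\theta+\zeta.
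$$

Put $\bar N=(\theta+\zeta)v/b$. For each $i$, draw $m_i=\lceil\mu_i\sigma/(4V\sqrt{u_i})\rceil$ independent values of $x_0$. For each of them, run a race with $\lceil\bar Nu_i\rceil+2$ proposals and give the winner weight $\mu_i/m_i$.

The variance is at most $\sum_i\mu_i^2/(4m_i)\le V$. The bias is at most the integrated shortfall of the density of $\mathbb E\hat p$ below $\omega_1$. By (8), this is at most

$$
\bar N^{-1}\,\mathbb E_q\big[(\omega_1-1)^2F_{\bar N/\omega_1}(\mu)\big]\le b.
$$

The cost is $(1+o(1))\sigma^2\bar N/(4V)$. Letting $\zeta\to0$ proves the theorem.

Finally, for NMC, Jensen's inequality in (5) gives $h_1\ge1/(1+\omega_1/N_1)$. Its bias is thus at most $p(\omega_1)/N_1\le(v+1)/N_1$, as used in Section 5. ∎

### A.6 PROOF OF THEOREM 4

**Lower bound.** Let the MSE be $V$. We may assume that $V\le T^{-1/2}$. With $L=\lfloor\frac14\log_8T\rfloor$, the bias is then at most $b=8^{-L}$. For large $T$, use the types

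$$
\tau_j=4^{-(L+j)},\qquad f_j=\frac1{2L},\qquad A_j=\sqrt{v/\tau_j},\qquad j=1,\dots,L.
$$

The variance of $\omega_1$ at a site of type $j$ is at most $A_j^2\tau_j=v$, so every such program lies in $\mathcal U(v)$.

We have $s_j=1/(1+\sqrt{v\tau_j})$. Both $b/f_j$ and $f_0/\lambda-1$ are $o(\sqrt{\tau_j})$, uniformly in $j$. Taking $J=\{j\}$ in (3) therefore gives, for large $T$,

$$
\int\min\{1,\tau_j(n+1)\}\,\mu(dn)\ge\tfrac12\sqrt{v\tau_j}.
$$

Summing two geometric series shows that $\sum_j\tau_j^{-1/2}\min(1,\tau_jz)\le4\sqrt z$ for all $z>0$. Hence, by (2),

$$
\tfrac12L\sqrt v\le4\int\sqrt{n+1}\,\mu(dn)\le4+8\sqrt{VT}/\lambda.
$$

Since $\lambda\to1/2$, we obtain $V\ge cL^2/T$.

**Upper bound.** We use Theorem 1 of Huber (2016). Given $C>1$ and independent Bernoulli($\pi$) coins with $C\pi\le1-\epsilon$, it produces a Bernoulli($C\pi$) coin using at most $9.5C/\epsilon$ flips in expectation. We combine such factories with a tail bound, as do Flegal and Herbei (2012), and then use the standard geometric series for a reciprocal.

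Let $n=2^L$ with $L\ge1$, and let $\gamma=1/(12(1+v))$. We generate $n$ independent weighted samples as follows.

*Step 1: scale.* Draw $x_0$. A median of means from $O(L)$ evaluations gives $\hat Z\in[Z_1/2,3Z_1/2]$ with probability at least $1-n^{-3}$. Assume this for now, and condition on $x_0$ and $\hat Z$. For a fresh proposal, $Y=3\gamma w_1/(2\hat Z)$ has

$$
z=\mathbb EY\in[\gamma,3\gamma],\qquad\mathbb EY^2\le(1+v)z^2\le z/4.
$$

Using $(Y-t)_+\le Y^2/(4t)$, the truncated mean $z'=\mathbb E\min(Y,n)$ satisfies $0\le z-z'\le z/(16n)$.

*Step 2: a nonnegative estimate of $1-z'$.* Put $Y_0=\min(Y,1)$ and $Y_j=\min(Y,2^j)-\min(Y,2^{j-1})$ for $1\le j\le L$. The bounds in Step 1 give $2^{j+1}\mathbb EY_j\le1/2$ for every $j$. One evaluation yields a coin of mean $2^{-j}\mathbb EY_j$. Huber's theorem thus gives a coin $B_j$ of mean $2^{j+1}\mathbb EY_j$ at expected cost at most $38\cdot4^j$.

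Draw independent coins $\xi_j$ of mean $\pi_j=\min(1,L4^{-j})$, generate $B_j$ only if $\xi_j=1$, and set

$$
Q=2^{-L-1}+\sum_{j=0}^L2^{-j-1}(1-B_j)\,\xi_j/\pi_j\ \ge0.
$$

Then $\mathbb EQ=1-z'$ and $\operatorname{Var}Q\le\sum_j4^{-j-1}/\pi_j\le1$. The expected cost is $O(L^2)$. An average $\bar Q$ of $\lceil4/\gamma\rceil$ independent copies has $\mathbb E\bar Q^2\le1-z'+\gamma/4\le1-\gamma/2$.

*Step 3: the weight.* Let $\rho=1-\gamma/4$, and draw $\Gamma$ with $\mathbb P(\Gamma=i)=(1-\rho)\rho^i$ for $i\ge0$. Draw a fresh $x_1$, and give $x=(x_0,x_1)$ the weight

$$
\Omega=\frac{Y(x)}{(1-\rho)\rho^\Gamma}\prod_{l=1}^\Gamma\bar Q_l\ \ge0,
$$

where the $\bar Q_l$ are independent copies of $\bar Q$. Summing geometric series gives

$$
\mathbb E[\Omega\mid x,\hat Z]=Y(x)/z'=\omega_1(x)(1+O(1/n)),\qquad\mathbb E\Omega^2=O(1).
$$

The expected cost is still $O(L^2)$.

*Step 4: the engine.* Return the $n$ samples $x^{(i)}$ with normalized weights, or a fixed point mass if all weights vanish. Let $\hat G=n^{-1}\sum_i\Omega_ig(x^{(i)})$ and $\hat S=n^{-1}\sum_i\Omega_i$. These estimate $p(g)$ and $1$ with MSE $O(1/n)$. Since $|\hat p(g)-\hat G|\le|\hat S-1|$, the output has MSE $O(1/n)$, at expected cost $O(nL^2)$.

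This analysis applies to an ideal run in which any failed $\hat Z$ is replaced by $Z_1$. The actual engine makes no such replacement, but stops and returns a fixed point mass after $n^2L^2$ evaluations. By a union bound and Markov's inequality, the two runs differ with probability $O(1/n)$. Failed estimates add at most $n^{-2}\cdot n^2L^2$ to the expected cost. Taking $n\asymp T/(\log T)^2$ completes the proof. ∎

## References

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

J. M. Flegal and R. Herbei. Exact sampling for intractable probability distributions via a Bernoulli factory. *Electronic Journal of Statistics*, 6:10–37, 2012.

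M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328, 2015.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4):577–591, 2016. arXiv:1308.1562.

P. E. Jacob, J. O'Leary, and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *Journal of the Royal Statistical Society B*, 82(3):543–600, 2020.

P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43(2):769–784, 2015.

M. Plummer. Cuts in Bayesian graphical models. *Statistics and Computing*, 25(1):37–43, 2015.

T. Rainforth. Nesting probabilistic programs. *UAI*, 2018. arXiv:1803.06328.

T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

S. Shin, J. Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

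Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
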